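# Dilution strengthens the Potts glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the glass transition of the $q$-state anti-ferromagnetic Potts model depends on the connectivity $c$ of a random graph. On Erdős–Rényi graphs, with temperature measured against the local instability, we prove that the free energy gap between glass and liquid cannot grow with $c$. The transition changes its nature at most once: it is discontinuous below a connectivity $c^*$ and continuous above it. We show that $c^*=\infty$ for $q\ge5$, and that $22.26<c^*<\infty$ for $q=4$. A Kauzmann transition that precedes the local instability is always strictly preceded by a dynamical one. In particular, for colorings of Erdős–Rényi graphs the reconstruction threshold lies strictly below the condensation threshold for every $q\ge4$. On regular graphs we also prove that the cavity solution with Parisi parameter $m=1$ has no linear instability of the first type where the liquid is locally stable.

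---

Mean field glasses leave the liquid phase in one of two ways. In the first, the liquid becomes locally unstable at a temperature $T_{\rm local}$ and an order parameter grows from zero. In the second, glassy states appear abruptly at a dynamical temperature $T_d$ and take over at a Kauzmann temperature $T_K$, both above $T_{\rm local}$. In the fully connected Potts glass the number of colors decides between the two [2]. On sparse graphs the connectivity matters as well. Solving the cavity equations numerically for $q=4$, Krzakala and Zdeborová [1] found the second scenario at low connectivity and the first at high connectivity.

Parts of this picture are now theorems. The dynamical transition is a reconstruction threshold on trees [3], and on Erdős–Rényi graphs $T_K$ is given by a variational formula [4]. Expansions around the liquid were developed by Sly [5] and by Ricci-Tersenghi, Semerjian and Zdeborová [6], who predicted a change of behavior at $c\approx22.27$ for $q=4$. Mossel, Sly and Sohn [7] proved that $T_d=T_{\rm local}$ for $q=4$ at large connectivity, and that reconstruction precedes the local instability for $q\ge5$, and for $q=4$ at small connectivity. The four-color coloring problem condenses before the instability [8], whereas the four-state ferromagnetic channel has no early reconstruction at any degree [9]. The dynamical and condensation thresholds of coloring have been separated for large $q$ [10].

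These results treat one connectivity at a time, or the limit of large connectivity. As far as we know, none compares two finite connectivities. They leave open whether the discontinuous transition, having disappeared, can return.

In this paper we show that on Erdős–Rényi graphs it cannot. The reason is a positivity property familiar from interpolation bounds [4,11,12], which we use in a different direction of the phase diagram. We trade many weak edges for fewer strong ones so that the two-replica term cancels. Every remaining term then favors the glass. We go on to prove that the discontinuous regime always has the sequence of transitions reported in [1].

## The model and its critical temperatures

The energy of $\sigma\in\{1,\dots,q\}^N$ is the number of monochromatic edges. The graph is either Erdős–Rényi (ER) with mean degree $c$, or $c$-regular with $c\ge3$. Put $\kappa=c$ in the first case and $\kappa=c-1$ in the second. At inverse temperature $\beta=1/T$ set

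$$\theta=1-e^{-\beta},\qquad \lambda=\frac{\theta}{q-\theta},\qquad t=\kappa\lambda^2 .$$

The coupling $\lambda$ increases to $\lambda_0=1/(q-1)$ as $T\to0$. The local instability is at $t=1$, and we put $T_{\rm local}=0$ if $\kappa\le(q-1)^2$. A bar denotes the uniform average over color indices, and $y_{aa'}=q\delta_{aa'}-1$.

We write a cavity message $\psi$ as $x=q\psi-1$, so that $x_a\ge-1$ and $\bar x=0$. Let $\mathcal P$ be the weakly compact set of laws $\zeta$ of $x$ with $\mathbb E x=0$. The point mass at $0$ is called *trivial*, and $R(\zeta)=\mathbb E\,\overline{x^2}\le q-1$ is the overlap. For independent $x^1,x^2,\dots$ of law $\zeta$, define

$$Y_a=\prod_{k=1}^n(1-\lambda x^k_a),\qquad Z_n=\bar Y .$$

Take $n$ Poisson with mean $c$ (ER), or $n=c-1$ (regular). Let $\mathcal F\zeta\in\mathcal P$ be the law of $Y/Z_n-1$ under the probability measure weighted by $Z_n$. The one-step replica symmetry breaking equation at $m=1$ is

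$$\zeta=\mathcal F\zeta . \tag{1}$$

The dynamical temperature $T_d$ is the supremum of the temperatures at which (1) has a non-trivial solution. This is the reconstruction threshold [3].

Let $\Lambda(z)=z\ln z$, and let $d$ be the degree of a random vertex. The Bethe functional and its maximum are

$$\mathcal B(\zeta)=\mathbb E\Lambda(Z_d)-\frac c2\,\mathbb E\Lambda\big(1-\lambda\,\overline{x^1x^2}\big),\qquad \Phi(c,\lambda)=\max_{\zeta\in\mathcal P}\mathcal B(\zeta)\ge0 .$$

Both are continuous in all their arguments, including at $\lambda=\lambda_0$. The complexity of a solution of (1) is $-\mathcal B(\zeta)$.

The Kauzmann temperature corresponds to $\lambda_K=\inf\{\lambda:\Phi>0\}$, with $T_K=0$ if this set is empty. We call the transition *discontinuous* if $\mathcal B$ has a non-trivial maximizer at $T_K$. Otherwise, by compactness, all maximizers tend to the trivial law as $T\uparrow T_K$, and we call it *continuous*.

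On regular graphs we take this cavity definition of $T_K$ as it stands. On ER graphs it is known to be the thermodynamic one. There the limit $p$ of $N^{-1}\mathbb E\ln\sum_\sigma e^{-\beta\mathcal H}$ exists [12], and we consider the gap

$$\Delta=\ln q+\frac c2\ln\Big(1-\frac\theta q\Big)-p .$$

We use three published results about the ER case.

**(A)** $\Delta=0$ for $T>T_K$, and $\Delta>0$ for $T<T_K$. The condensation threshold of proper colorings is $c_K=\inf\{c:\Phi(c,\lambda_0)>0\}$ [4].

**(B)** For $T>0$, $\zeta\in\mathcal P$ and $0<m<1$, the one-step interpolation bound holds [11,12]:

$$-m\Delta\le \mathbb E\ln\mathbb E\big[Z_d^m\mid d\big]-\frac c2\ln\mathbb E\big(1-\lambda\,\overline{x^1x^2}\big)^m .$$

**(C)** For $q=4$ and all sufficiently large $c$, reconstruction on the Poisson tree is impossible when $t<1$ [7].

## The cavity equation at $m=1$

### Maximizers

Let $M_k(\zeta)=\mathbb E\,x^{\otimes k}$, and give tensors the scalar product $(A,A')=\overline{AA'}$. For independent $x\sim\zeta$ and $x'\sim\zeta'$, the power series of $\Lambda$ gives

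$$J(\zeta,\zeta'):=\mathbb E\Lambda\big(1-\lambda\overline{xx'}\big)=\sum_{k\ge2}\frac{\lambda^k}{k(k-1)}\big(M_k(\zeta),M_k(\zeta')\big).$$

The series converges because $|\lambda\overline{xx'}|\le1$. Moments determine a law on a compact set, so $J$ is positive definite on differences of elements of $\mathcal P$. Put $\mu_k=|M_k(\zeta)|^2\ge0$. For non-trivial $\zeta$, both $\mu_2$ and $\mu_4$ are positive.

**Lemma 1.** *Every local maximizer of $\mathcal B$ solves (1). At a solution of (1), the partial derivatives of $\mathcal B$ at fixed $\zeta$ are*

$$\lambda\,\partial_\lambda\mathcal B=\frac c2\sum_{k\ge2}\frac{\lambda^k\mu_k}{k-1}\quad(\lambda<\lambda_0),\qquad c\,\partial_c\mathcal B=\frac c2\sum_{k\ge2}\frac{\lambda^k\mu_k}{k(k-1)}\quad(\text{ER}). \tag{2}$$

The first assertion is close to an argument in [4].

*Proof.* Add one more input $x'\sim\zeta'$ to a vertex with $n$ inputs. This multiplies $Z_n$ by $1-\lambda\overline{xx'}$, where $x=Y/Z_n-1$, and the factor has conditional mean one. Since $\Lambda(zz')=z'\Lambda(z)+z\Lambda(z')$, the average of $\Lambda(Z_n)$ increases by exactly $J(\mathcal F\zeta,\zeta')$ when $n$ is distributed as in (1).

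Differentiating one input at a time, the derivative of $\mathcal B$ along $\zeta+s(\zeta'-\zeta)$ at $s=0$ is

$$c\,J(\mathcal F\zeta-\zeta,\ \zeta'-\zeta).$$

For $\zeta'=\mathcal F\zeta$ this is positive unless (1) holds.

In the same way, the vertex term has $\lambda$-derivative $c\,(\partial_\lambda J)(\mathcal F\zeta,\zeta)$. For Poisson degrees its $c$-derivative is $J(\mathcal F\zeta,\zeta)$. Subtracting the derivatives of $\frac c2J(\zeta,\zeta)$ gives (2).

Differentiation under the Poisson average is justified by $Z_n\le2^n$ and, for the $\lambda$-derivative, by $|\ln Z_n|\le\beta n$. ∎

### No small solutions

**Lemma 2.** *If $t<1$, every non-trivial solution of (1) satisfies $R\ge(1-t)^3/(C_qt^2)$, where $C_q$ depends only on $q$.*

*Proof.* Let $\Gamma_{aa'}=\mathbb E x_ax_{a'}$. Then $|\Gamma_{aa'}|\le qR$, $\overline{\Gamma_{aa}}=R$ and $\overline{\Gamma_{aa'}}=0$. Also

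$$\mathbb E\,Y_aY_{a'}=\mathbb E(1+\lambda^2\Gamma_{aa'})^n=1+t\,\Gamma_{aa'}+O(t^2R^2).$$

Hence $\operatorname{Var}Z_n=O(t^2R^2)$, and $V=\overline{(Y-Z_n)^2}$ has mean at most $tR+O(t^2R^2)$.

Now $R(\mathcal F\zeta)=\mathbb E[V/Z_n]$ and $V/Z_n\le(q-1)Z_n$. Split according to whether $Z_n\ge1-\varepsilon$, and use Chebyshev's inequality on the complement. For $\varepsilon\le\frac12$ this gives

$$R(\mathcal F\zeta)\le\frac{tR}{1-\varepsilon}+O\Big(\frac{t^2R^2}{\varepsilon^2}\Big).$$

Take $\varepsilon=(1-t)/2$ and use $R(\mathcal F\zeta)=R$. ∎

Two consequences will be used repeatedly. First, $\Phi=0$ when $t$ is small. Second, by compactness:

> **(∗)** If a point with $t<1$ is a limit of points where $\Phi>0$, then $\mathcal B$ has a non-trivial maximizer there.

### Weak fields

We need the expansion of $\mathcal B$ near the trivial law. It is the counterpart, for the functional, of the expansions in [5–7].

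Let $x=\sqrt Q\,\xi$ with $Q$ small. Here $\xi$ is bounded and rotation invariant in the hyperplane $\bar\xi=0$, with $\mathbb E\xi_a\xi_{a'}=y_{aa'}$. For a set $S$ of replicas with colors $(a_r)$, put $M_S=\mathbb E\prod_{r\in S}x_{a_r}$. Let $g_j=\mathbb E\,d(d-1)\cdots(d-j+1)$. Expanding the product over inputs gives

$$\mathbb E(Z_d-1)^n=\sum_{j}\frac{g_j}{j!}\sum_{S_1,\dots,S_j}\overline{\prod_{i}(-\lambda)^{|S_i|}M_{S_i}} . \tag{3}$$

The inner sum runs over sequences of sets of size at least two that cover $\{1,\dots,n\}$.

A term vanishes if some replica is covered only once, because $\bar x=0$. Thus (3) is $O(Q^n)$. The Taylor remainder of $\Lambda(1+z)$ after degree four is $O(|z|^5)$ on $z\ge-1$. Bounding it with (3) for $n=6$, we obtain

$$\mathbb E\Lambda(Z_d)=\tfrac12\mathbb E(Z_d-1)^2-\tfrac16\mathbb E(Z_d-1)^3+\tfrac1{12}\mathbb E(Z_d-1)^4+O(Q^5). \tag{4}$$

All error terms are uniform in $c$ as long as $c\lambda^2$ is bounded.

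Up to order $Q^3$, three diagrams contribute. They are a double edge, a triple edge and a triangle, with color averages $q-1$, $(q-1)(q-2)$ and $q-1$. The edge term of $\mathcal B$ is $-\frac14c\lambda^2(q-1)Q^2+O(Q^4)$. Therefore

$$\mathcal B=\frac{q-1}{4}\,c\lambda^2(t-1)\,Q^2+\frac{(q-1)(q-4)}{12}\,g_3\lambda^6\,Q^3+O(Q^4). \tag{5}$$

In particular $\Phi>0$ whenever $t>1$, so $T_K\ge T_{\rm local}$.

## Changing the connectivity

Throughout this section the graph is ER.

### The free energy

**Theorem 1.** *Fix $q\ge2$ and $t>0$. Along the curve $c\lambda^2=t$, $\lambda<\lambda_0$, the gap $\Delta$ is a non-increasing function of $c$.*

No assumption on the level of replica symmetry breaking is needed.

*Proof.* We may use a Poisson number, of mean $cN/2$, of edges with independent uniform endpoints. For a set $\Omega$ of configurations put

$$f_N(\Omega)=\frac1N\,\mathbb E\ln\sum_{\sigma\in\Omega}\prod_{uv}(1-\lambda y_{\sigma_u\sigma_v}).$$

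Without any constraint, $f_N\to\ln q-\Delta$.

Adding an edge $uv$ changes the logarithm by $\ln(1-\lambda X_{uv})$, where $X_{uv}=\langle y_{\sigma_u\sigma_v}\rangle$ is a Gibbs average on $\Omega$. For $k$ replicas define the tensor $w_u(a_1,\dots,a_k)=\prod_r y_{a_r\sigma_u^r}$. Then $X_{uv}^k=\langle(w_u,w_v)\rangle$. For a uniform pair $uv$ it follows that

$$\mathbb EX^k=\mathbb E\Big\langle\Big|\frac1N\sum_uw_u\Big|^2\Big\rangle\ge0 .$$

Poisson differentiation gives

$$c\,\partial_cf_N=\frac c2\,\mathbb E\ln(1-\lambda X),\qquad \partial_\lambda f_N=\frac c2\,\mathbb E\,\partial_\lambda\ln(1-\lambda X),$$

where $X$ is held fixed in the last derivative. Consequently

$$(\lambda\partial_\lambda-2c\,\partial_c)f_N=-\frac c2\sum_{k\ge1}\frac{k-2}{k}\,\lambda^k\,\mathbb EX^k .$$

The left side is the derivative along the curve, towards smaller $c$. Take for $\Omega$ the balanced configurations, which use all colors equally often. Then the term $k=1$ vanishes. The term $k=2$ cancels, and all others are non-positive.

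It remains to check that the balance constraint does not change the limit. This is a standard interpolation. There are polynomially many vectors of color counts, and each restricted logarithm concentrates by Azuma's inequality. So some vector of counts, defining a set $\Omega'$, satisfies $f_N(\Omega')\ge\ln q-\Delta-o(1)$.

Take $q$ independent blocks of size $N$, constrained to the $q$ cyclic color shifts of $\Omega'$. Every configuration of their union is balanced. Interpolate linearly between the edge intensity of this system and that of one random graph on $qN$ vertices. Let $W_i$ be the average of $w_u$ over block $i$. The derivative of $f_{qN}$ is

$$\frac c2\sum_{k\ge1}\frac{\lambda^k}{k}\,\mathbb E\Big\langle\frac1q\sum_i|W_i|^2-\Big|\frac1q\sum_iW_i\Big|^2\Big\rangle\ge0 .$$

Hence the balanced value of $f_{qN}$ is at least $\ln q-\Delta-o(1)$. The reverse inequality is obvious. ∎

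### The Kauzmann line

To decide the nature of the transition we need a strict version of this monotonicity.

**Lemma 3.** *The function $\Phi$ is non-decreasing under each of the following moves:*

*(a) raising $\lambda$ at fixed $c$;*

*(b) raising $c$ at fixed $\lambda$;*

*(c) raising $\lambda$ at fixed $c\lambda^2$.*

*If $\mathcal B$ has a non-trivial maximizer at the starting point, then $\Phi>0$ at every later point. The statement for (a) also holds on regular graphs.*

*Proof.* Let $\zeta$ be a maximizer. By Lemma 1 it solves (1), so (2) applies. The derivative of $\mathcal B(\zeta)$ under (a) or (b) is non-negative. Under (c) it is

$$(\lambda\partial_\lambda-2c\,\partial_c)\mathcal B=\frac c2\sum_{k\ge3}\frac{(k-2)\lambda^k\mu_k}{k(k-1)}\ge0 .$$

All three derivatives are positive if $\zeta$ is non-trivial. They bound the right Dini derivative of $\Phi$ from below. Since $\Phi$ is continuous, the claims follow. ∎

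By (a) and (b), $T_K>0$ exactly when $c>c_K$. By (5), $c_K\le(q-1)^2$. For $c>c_K$ put $t_K(c)=c\lambda_K^2\le1$. Thus $T_K>T_{\rm local}$ if and only if $t_K<1$.

**Theorem 2.** *For every $q\ge2$ there is $c^*\in[(q-1)^2,\infty]$ with the following properties.*

1. *For $c_K<c<c^*$, the transition is discontinuous, $t_K<1$, and $t_K$ is strictly increasing in $c$.*
2. *For $c>c_K$ with $c\ge c^*$, we have $T_K=T_{\rm local}$. For $c>c^*$ the transition is continuous.*

*Proof.* Let $c_K<c<c'$, and suppose that the transition at $c'$ is discontinuous. We claim that $t_K(c)<t_K(c')$.

If $t_K(c')>c\lambda_0^2$, this is clear. Otherwise move (c) leads from the Kauzmann point at $c'$ to a point with connectivity $c$ and the same value of $t$. There $\Phi>0$ by Lemma 3. By continuity $\Phi$ stays positive at slightly smaller $\lambda$, which proves the claim.

By (∗), $t_K(c')<1$ implies that the transition at $c'$ is discontinuous. So the set $\{c>c_K:t_K(c)<1\}$ is an initial interval on which $t_K$ is strictly increasing. The set is open, by continuity of $\Phi$. It contains $(c_K,(q-1)^2]$, since $\lambda_K<\lambda_0$. Let $c^*$ be its upper end, with $c^*=c_K=(q-1)^2$ if it is empty.

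Finally, a discontinuous transition at some $c'>c^*$ would give $t_K(c)<1$ for $c^*<c<c'$, by the claim. This contradicts the definition of $c^*$. ∎

## The discontinuous transition

### The dynamical transition comes first

The next result shows that the two glass temperatures cannot coincide above the local instability.

**Theorem 3.** *In either ensemble, suppose that $T_K>T_{\rm local}$. Then $T_d>T_K$, and every non-trivial solution of (1) at $T>T_K$ has positive complexity.*

*On ER graphs, moreover, there is $\gamma>0$ such that for $\beta$ slightly above $\beta_K=1/T_K$,*

$$\gamma(\beta-\beta_K)^2\le\Delta\le\gamma^{-1}(\beta-\beta_K)^2 .$$

*Likewise on ER graphs, if $c_K<(q-1)^2$, then (1) has a non-trivial solution at $T=0$ for all $c$ slightly below $c_K$.*

Since $\Delta=0$ above $T_K$, the quadratic bounds say that the transition is exactly of second order in the thermodynamic sense.

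*Proof.* At $T_K$ we have $\Phi=0$, and (∗) provides a non-trivial maximizer $\zeta^*$. Choose $r>0$ smaller than the bound in Lemma 2, so that $R(\zeta^*)>r$.

On the compact set $\{R=r\}$ we have $\mathcal B<0$. Indeed, a zero of $\mathcal B$ there would be a maximizer, hence a solution of (1), contrary to Lemma 2. Thus

$$\max_{R(\zeta)=r}\mathcal B(\zeta)<\mathcal B(\zeta^*).$$

This strict inequality persists for nearby parameters. For such parameters the maximum of $\mathcal B$ over $\{R\ge r\}$ is attained at a law with $R>r$. That law is a local maximizer in $\mathcal P$, so by Lemma 1 it is a non-trivial solution of (1). Hence $T_d>T_K$. The same argument at the point $(c_K,\lambda_0)$ proves the last assertion.

For $T>T_K$ we have $\mathcal B\le0$. A non-trivial solution with $\mathcal B=0$ would be a maximizer. Lemma 3(a) would then give $\Phi>0$ at all lower temperatures, including some above $T_K$. So its complexity is positive.

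We turn to $\Delta$. The function $p(\beta)$ is convex, and by (A) it agrees with a smooth function up to $\beta_K$. It lies above its left tangent at $\beta_K$, which gives the upper bound.

For the lower bound, (2) shows that $\mathcal B(\zeta^*)\ge\gamma'(\beta-\beta_K)$ near $\beta_K$, for some $\gamma'>0$. Apply (B) to $\zeta^*$ with $m=1-\varepsilon$. Given $d$, the variable $\ln Z_d$ lies in an interval of length $\beta d$. Hoeffding's lemma, under the measure weighted by $Z_d$, gives

$$\ln\mathbb E[Z_d^m\mid d]\le-\varepsilon\,\mathbb E[\Lambda(Z_d)\mid d]+\varepsilon^2\beta^2d^2/8 .$$

Jensen's inequality gives $\ln\mathbb E(1-\lambda\overline{x^1x^2})^m\ge-\varepsilon J(\zeta^*,\zeta^*)$. Therefore

$$m\Delta\ge\varepsilon\,\mathcal B(\zeta^*)-\varepsilon^2\beta^2(c^2+c)/8 .$$

Optimizing over $\varepsilon$ yields $\Delta\ge2\mathcal B(\zeta^*)^2/\big(\beta^2(c^2+c)\big)$. ∎

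### Instability of the first type

A solution of (1) is of physical use only if it resists small, independent changes of the distributions on different edges. It was observed in [1] that at $m=1$ this fails below $T_{\rm local}$, and it was conjectured that it holds above. We prove the linearized form of this conjecture on regular graphs.

Let $\zeta$ be a non-trivial solution. Perturb one input law to $(1+sh)\zeta$, where $h\in L^2(\zeta)$ has mean zero. To first order the output becomes $(1+sLh)\zeta$, with

$$Lh(x)=\mathbb E_*[h(x^1)\mid x].$$

Here $\mathbb E_*$ is the expectation weighted by $Z_\kappa$, and $x=Y/Z_\kappa-1$ is the output. If all $\kappa^n$ inputs at distance $n$ are perturbed by $\pm h$ with independent signs, the mean square response is $\kappa^n\|L^nh\|^2$.

**Theorem 4.** *On regular graphs, if $t<1$, then for every such $\zeta$, $h$ and $n$,*

$$\kappa^n\|L^nh\|^2\le\Big(1+\frac{(q-1)t}{1-t}\Big)\|h\|^2 .$$

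*If $t>1$, the left side grows exponentially for some $h$.*

*Proof.* Let $A(h)=\int x\,h\,d\zeta$ be the change of the mean message. By Cauchy–Schwarz, $|A(h)|^2\le(q-1)\|h\|^2$. Averaging over the other inputs gives

$$A(Lh)=-\lambda A(h),\qquad \mathbb E_*h(x^1)^2=\|h\|^2,\qquad \mathbb E_*h(x^1)h(x^2)=\lambda^2|A(h)|^2 .$$

The inputs are exchangeable, so $Lh$ is also the conditional expectation of $\kappa^{-1}\sum_kh(x^k)$. This is the device of [13]. Conditional expectation contracts the norm, and so

$$\kappa\|Lh\|^2\le\|h\|^2+(\kappa-1)\lambda^2|A(h)|^2 .$$

Iterating gives $\kappa^n\|L^nh\|^2\le\|h\|^2+|A(h)|^2\sum_{j=1}^nt^j$, which proves the first claim.

For the second, $\kappa^n\|L^nh\|^2\ge t^n|A(h)|^2/(q-1)$. Since $\zeta$ is non-trivial, $A(h)\ne0$ for $h=x_a$ and a suitable color $a$. ∎

## The phase diagram

We can now locate $c^*$.

**Theorem 5.**

1. *Let $q\ge5$. In either ensemble, $T_d>T_K>T_{\rm local}$ whenever $T_K>0$. On ER graphs $c^*=\infty$, and $T_K/T_{\rm local}$ tends to a limit larger than one as $c\to\infty$.*
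2. *For $q=4$ on ER graphs,*
$$c_0:=\Big(\frac{18+\sqrt{226}}7\Big)^2=22.269\ldots\le c^*<\infty .$$
3. *For every $q\ge4$ on ER graphs, $c_K<(q-1)^2$, and the reconstruction threshold for proper colorings is strictly below $c_K$.*

### The case $q\ge5$

If $\kappa<(q-1)^2$, then $T_{\rm local}=0$ and Theorem 3 applies directly. Otherwise (5) shows that $\Phi>0$ at $t=1$, so $t_K<1$ and Theorem 3 applies again. Taking $c=(q-1)^2$ in the ER case gives part 3 for these $q$.

On ER graphs the remainder in (5) is uniform in $c$. One fixed small $Q$ therefore makes $\mathcal B$ positive for $1-\delta\le t\le1$, with $\delta>0$ independent of $c$. By Theorem 2, $t_K$ increases to a limit $t_\infty\le1-\delta$. Since $\beta\sim q\lambda$ as $\lambda\to0$, we get $T_K/T_{\rm local}\to t_\infty^{-1/2}>1$.

The merging of the three temperatures at large connectivity, described in [1] for $q\ge4$, thus does not occur for $q\ge5$. This agrees with [2,5].

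### The case $q=4$

A non-trivial solution of (1) describes a noisy observation of the spins at arbitrary depth that stays correlated with the root. So (C) and Lemma 1 give $\Phi=0$ for $t<1$ at large $c$. Hence $c^*<\infty$.

For the lower bound take $c\lambda^2=1$. Both displayed terms of (5) vanish, and we go to the next order. The resulting constant $c_0$ is the one found in [6,7].

By rotation invariance,

$$M_{1234}=uQ^2(y_{12}y_{34}+y_{13}y_{24}+y_{14}y_{23}),$$

where we abbreviate $y_{a_ra_s}$ to $y_{rs}$. A suitable bounded law of $|\xi|$ realizes any $u\ge1$.

Next reweight the law of $\xi$ by $1+s\sqrt Q\,\overline{\xi^3}$. This preserves the mean and all even moments. It produces

$$M_{123}=vQ^2\tau_{123},\qquad \tau_{123}=\frac14\sum_ay_{aa_1}y_{aa_2}y_{aa_3},$$

where $v$ is a non-zero multiple of $s$ and hence arbitrary. Equations (3) and (4) remain valid.

We need the following color averages:

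- $\overline{y^2}=3$, $\overline{y^3}=6$ and $\overline{y^4}=21$;
- $\overline{\tau_{123}^2}=\overline{\tau_{123}\,y_{12}y_{13}}=6$;
- the square of $y_{12}y_{34}+y_{13}y_{24}+y_{14}y_{23}$ has average $45$.

The coefficients of $Q^4$ in (3) are then as follows.

| $n$ | Diagrams | Coefficient |
|---|---|---|
| 2 | quadruple edge | $\frac78$ |
| 3 | two double edges; triangle with a doubled side; triple with two pairs; repeated triple | $\frac{27}4+9-18\lambda v+3\lambda^2v^2$ |
| 4 | two disjoint double edges; square; quadruple with a perfect matching; repeated quadruple | $\frac{27}4+9+45\lambda^2u+\frac{45}2\lambda^4u^2$ |

Every other diagram of this order covers some replica only once. At order $Q^4$ the edge term contributes $-\frac12\lambda v^2-\frac{15}8\lambda^2u^2$. Using (4),

$$\frac{\mathcal B}{Q^4}\longrightarrow-\frac78+\lambda\Big(3v-\frac{1+\lambda}2v^2\Big)+\frac{15}4\lambda^2\Big(u-\frac{1-\lambda^2}2u^2\Big)\qquad(Q\to0).$$

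With $v=3/(1+\lambda)$ and $u=1/(1-\lambda^2)$, the limit equals

$$\frac{-7+36\lambda-14\lambda^2}{8(1-\lambda^2)} .$$

For $\lambda=c^{-1/2}$ this is positive when $9\le c<c_0$. So $\Phi>0$ at $t=1$ for these connectivities, and $c^*\ge c_0$.

The case $c=9$ gives $c_K<9$, in agreement with [8]. The last assertion of Theorem 3 now gives part 3 for $q=4$, which completes the proof of Theorem 5. ∎

### The cases $q=2,3$

For any $q$, Lemma 3 shows that if $c_K=(q-1)^2$, then $T_K=T_{\rm local}$ at every connectivity on ER graphs. For $q=3$, the equality of the two lines seen in [1] is thus equivalent to a statement about a single point: proper 3-colorings do not condense before $c=4$. For $q=2$, reconstruction is impossible when $t<1$ [14], so $c^*=1$.

## Discussion

On Erdős–Rényi graphs, diluting the Potts anti-ferromagnet at fixed $c\lambda^2$ can only strengthen the glass. For $q\ge4$ there is a single interval $(c_K,c^*)$ of connectivities on which $T_K>T_{\rm local}$. On all of it the full sequence $T_d>T_K>T_{\rm local}$ occurs.

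The condition $\Phi>0$ also marks the information-theoretic threshold of the disassortative stochastic block model [4]. Communities can therefore be detected below the Kesten–Stigum bound exactly at the mean degrees in $(c_K,c^*)$. For four communities this interval is bounded. For five or more it is a half-line.

Several questions remain open. We expect that $c^*=c_0$ for $q=4$, but we have not proved it. By Theorem 2 it would be enough to show that $\Phi=0$ at the single point $c=c_0$, $t=1$. Our comparison of connectivities uses the Poisson degree law and global maximizers, so it covers neither regular graphs nor the line $T_d$. Finally, Theorem 4 gives a bounded response, not a decaying one, and it concerns only $m=1$. The conjecture of [1] for $m<1$ is not settled here.
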